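\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}

\title{Shrinking Quantile Windows: Sharp Guarantees for\\ Super-Level-Set Regression without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

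\begin{abstract}
Small prediction regions with conditional coverage $\tau$ can be learned by minimizing the volume enclosed by a conditional quantile of a score. Super-level-set regression does so through a surrogate that averages this volume over a window $[\tau-\phi,\tau+\psi]$ of levels. Its guarantee, due to Braun, Jordan and Bach, requires a compact class of scores with uniformly regular densities and volumes, and yields an excess volume of order $h=\phi+\psi$. In this work, we remove these conditions. For every distribution and every class, the excess volume of the surrogate's minimizers, integrated over $\tau$, is at most $h$ times the increase of the optimal volume, and this constant is optimal. For $\phi=n^{-a}$ and $\psi=n^{-b}$, the excess volume vanishes at almost every level in every problem if and only if $b<4a$ or $a>1$. When the scores have no ties and one smooth flow in the class represents the highest density region, symmetric windows attain the faster, optimal order $h^2$. We also extend the guarantee from global minimizers to stationary points.
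\end{abstract}

\section{Introduction}

A prediction region for a response $Y\in\mathcal Y\subseteq\rb^d$ given features $X\in\mathcal X$ should be small and should contain $Y$ with a prescribed conditional probability $\tau$. In \emph{super-level-set} (SLS) \emph{regression}, \citet{braun2026} threshold a frontier function $G(X,\cdot)$ at the conditional $\tau$-quantile of $G(X,Y)$, and search a class $\cG$ for the frontier with the least expected volume. Because the quantile moves with $G$, they minimize a surrogate instead: the average volume over the levels in $[\tau-\phi(n),\tau+\psi(n)]$, where the two margins decay with the training step $n$.

Their main result (Proposition~3.1) states that the surrogate converges uniformly to the true objective, and hence that limit points of its minimizers are optimal. It assumes that $\cG$ is compact and that the objectives are continuous on it. It also assumes that, near the quantile, \emph{every} frontier has a conditional density at least $c(X)$ and an $L(X)$-Lipschitz volume, with $\kappa=\E[L(X)/c(X)]<\infty$. The proof bounds the excess volume by $2\kappa\max(\phi,\psi)$. These conditions are restrictive for the flexible classes and multimodal distributions that motivate the method. The density bound fails as soon as one frontier, however poor, places its boundary where the response has no density.

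In this work, we show that the guarantee for minimizers survives without any of these conditions, although uniform convergence does not. The reason is that the surrogate selects regular frontiers by itself. If the volume of a minimizer rose steeply across the window, then sliding the window to the left would lower the optimal surrogate value steeply. That value is monotone in $\tau$, so this can happen only for a small set of levels. Making this observation quantitative leads to sharp bounds, and shows that the shape of the window matters.

\paragraph{Summary of contributions.} Write $h=\phi+\psi$.
\begin{itemize}[itemsep=0mm,topsep=1mm,leftmargin=5mm]
\item We bound the excess volume for arbitrary distributions and classes, with the optimal constant on average over $\tau$, and prove that limit points are optimal at all but countably many levels (Theorem~\ref{thm:main}).
\item We determine exactly which polynomial schedules are consistent. At almost every level, the critical relation between the margins is $\psi=\phi^4$ (Theorem~\ref{thm:schedules}).
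\item We show that, at almost every level, limits of approximate stationary points of the surrogate are stationary for the true objective (Proposition~\ref{prop:stationary}).
\item For well-specified classes, we improve the rate from $h$ to $h^2$, while asking smoothness of a single frontier (Theorem~\ref{thm:well} and Proposition~\ref{prop:flow}).
\end{itemize}

\section{Related work}

\paragraph{Minimum-volume regions.}
Without covariates, the volume of a score's level sets as a function of their probability is the mass-volume curve \citep{clemencon2018}, and the optimal volume is a generalized quantile function \citep{einmahl1992}. With covariates, \citet{bach2025} gives a convex loss that treats all levels together. \citet{ohn2026} obtains minimax rates for conformal highest-density sets built from a density estimate, under smoothness and margin conditions. Section~\ref{sec:well} starts from the excess-mass decomposition of the volume, which goes back to \citet{polonik1995} and appears as Lemma~3.1 of \citet{ohn2026}. To our knowledge, the proposition of \citet{braun2026} is the only previous guarantee for the conditional window surrogate.

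\paragraph{Averaging quantiles over a window.}
A window average of quantiles is known as the range value-at-risk \citep{cont2010}. \citet{li2023} approximate the value-at-risk by differences of conditional values-at-risk, and prove epi-convergence under continuity assumptions. Our statement on limit points is an argument of the same type. \citet{alipour2026} use one-sided windows in reinforcement learning, where the approximation becomes exact once the window fits inside a plateau of the quantile function. Stationary points of approximate chance-constrained programs are studied by \citet{cui2022}.

\paragraph{Monotone value functions and convex chains.}
Reading the behavior of a minimizer from the optimal value is the idea of the envelope theorem \citep{milgrom2002}. Using monotonicity to obtain bounds for almost every parameter is in the spirit of \citet{struwe1988}. The exponent $4$ comes from an estimate on increasing chains of concave functions. Its proof and the matching construction adapt two classical devices of convex approximation, smoothing and packing disjoint caps \citep{dudley1974}. See \citet{argue2021} for long nested chains built from caps.

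\section{Shrinking windows without regularity}
\label{sec:main}

Let $\cG$ be a nonempty class of measurable functions $G:\mathcal X\times\mathcal Y\to\rb$. For $\beta\in(0,1)$, define the conditional quantile and the associated region by
\[
q^G_\beta(x)=\inf\{g:\P(G(X,Y)\le g\mid X=x)\ge\beta\},\qquad
\cC^G_\beta(x)=\{y\in\mathcal Y:G(x,y)\le q_\beta^G(x)\}.
\]
With $\Vol$ the Lebesgue measure, the \emph{profile} of $G$ and the \emph{optimal volume} are
\[
v_G(\beta)=\E\big[\Vol(\cC^G_\beta(X))\big]\in[0,\infty],\qquad V(\beta)=\inf_{G\in\cG}v_G(\beta).
\]
Both are nondecreasing. SLS regression aims to minimize $v_G(\tau)$, and we call $v_G(\tau)-V(\tau)$ the \emph{excess volume} of $G$. A \emph{problem} is any pair $(\P_{X,Y},\cG)$ for which $V$ is finite. Our arguments are local in the level, so $(0,1)$ may be replaced by any open interval on which $V$ is finite.

For margins $\phi,\psi>0$ and $h=\phi+\psi$, the surrogate and its optimal value are
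\begin{equation}\label{eq:surrogate}
J_\tau(G)=\frac1h\int_{\tau-\phi}^{\tau+\psi}v_G(\beta)\,d\beta,\qquad W(\tau)=\inf_{G\in\cG}J_\tau(G).
\end{equation}
This is the objective $J_n$ of \citet{braun2026}, in its integral form. It equals their form with a window indicator whenever $G(X,Y)$ has no conditional atoms, as they assume.

We call $G\in\cG$ an \emph{$\eps$-minimizer} if $J_\tau(G)\le W(\tau)+\eps$. Exact minimizers need not exist, so we measure the price of the surrogate by
\[
R(\tau;\phi,\psi)=\lim_{\eps\downarrow0}\ \sup\big\{v_G(\tau)-V(\tau):G\text{ is an $\eps$-minimizer}\big\}.
\]
This quantity bounds the excess volume of every exact minimizer. Integrals of $R$ are upper integrals.

\subsection{Convergence of the minimizers}

The following theorem (proof in Appendices~\ref{app:main} and~\ref{app:maximal}) is our main result.

\begin{theorem}[Convergence without regularity]\label{thm:main}
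The following hold in every problem.
\begin{enumerate}[label=(\roman*),itemsep=1mm,leftmargin=8mm]
\item \textbf{Every level.} If $h<\tau<1-\psi$, then every $\eps$-minimizer $G$ satisfies both
\begin{align}
v_G(\tau)-V(\tau)&\le\frac h\psi\big[V(\tau+\psi)-V(\tau-\phi)+\eps\big],\label{eq:first}\\
v_G(\tau)-V(\tau)&\le V(\tau+\psi)-V(\tau)+\frac\phi\psi\big[W(\tau)-W(\tau-\psi)\big]+\frac h\psi\,\eps.\label{eq:second}
\end{align}
\item \textbf{Average over levels.} If $h<\tau_0<\tau_1<1-\psi$, then
\begin{equation}\label{eq:average}
\int_{\tau_0}^{\tau_1}R(\tau;\phi,\psi)\,d\tau\le h\,\big[V(\tau_1+\psi)-V(\tau_0-h)\big].
\end{equation}
For no value of the ratio $\phi/\psi$ can the right-hand side be multiplied by a constant smaller than one.
\item \textbf{Limit points.} Let $V$ be right-continuous at $\tau$, and let $G_n$ be an $\eps_n$-minimizer for the margins $\phi(n),\psi(n)$, where $\phi(n),\psi(n),\eps_n\to0$. If a subsequence converges pointwise to some $G\in\cG$ whose level sets $\{y:G(x,y)=g\}$ have volume zero, then $v_G(\tau)=V(\tau)$.
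\item \textbf{Almost every level.} For almost every $\tau$ there is $h_0>0$ such that, for all $\phi,\psi>0$ with $h\le h_0$,
\begin{equation}\label{eq:ae}
R(\tau;\phi,\psi)\le 13\,h\,(h/\psi)^{1/3}\log_2^2(1/\psi).
\end{equation}
\end{enumerate}
\end{theorem}

A monotone function is continuous outside a countable set and differentiable almost everywhere. Hence, when $\phi/\psi$ stays bounded, \eqref{eq:first} gives $R\to0$ at all but countably many levels, and $R=O(h)$ at almost every level. The constant is governed by the slope of the optimal volume, rather than by the least regular member of $\cG$. Parts (ii)--(iv) cover windows of any shape.

\begin{remark}[Comparison with the earlier guarantee]
Under the conditions of \citet{braun2026}, all profiles are $\kappa$-Lipschitz near $\tau$, and therefore so are $V$ and $W$. Then \eqref{eq:second} gives $R\le\kappa h\le2\kappa\max(\phi,\psi)$ for all small windows. This recovers their rate and, with their continuity assumption, their statement on limit points.

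Uniform convergence cannot be retained in general. By Lemma~\ref{lem:realize}, there is a problem with profiles $\beta+\mathbf 1\{\beta\ge t\}$, $t\in(0,1)$. It has $V(\beta)=\beta$, yet $\sup_G|J_\tau(G)-v_G(\tau)|\ge1/2$ for every window. Exceptional levels cannot be avoided either: the two profiles $\beta+1$ and $\beta+\frac32\mathbf 1\{\beta\ge\tau\}$ give $R=1/2$ at $\tau$ for every symmetric window.
\end{remark}

\subsection{Choosing the decay schedules}

With uniform regularity, any two margins that tend to zero are consistent. Without it, a short right margin can hide a jump in volume located just below $\tau$. The next result (proof in Appendix~\ref{app:schedules}) says exactly how short this margin may be.

\begin{theorem}[Consistent polynomial schedules]\label{thm:schedules}
Let $\phi(n)=n^{-a}$ and $\psi(n)=n^{-b}$ with $a,b>0$, and write $R_n(\tau)=R(\tau;\phi(n),\psi(n))$. The convergence $R_n(\tau)\to0$ holds in every problem
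\begin{enumerate}[label=(\roman*),itemsep=0mm,leftmargin=8mm]
\item at every point of continuity of $V$, if and only if $b\le a$;
\item at every point of differentiability of $V$, if and only if $b<2a$;
\item at almost every level, if and only if $b<4a$ or $a>1$.
\end{enumerate}
Moreover, if $b\ge4a$ and $a\le1$, there is a problem with linear $V$ in which $\limsup_nR_n(\tau)\ge1/600$ for every $\tau\in(0,1)$.
\end{theorem}

Thus $\phi(n)=1/n$ and $\psi(n)=1/n^4$ can fail at all levels simultaneously, even though \eqref{eq:average} gives convergence in mean at rate $1/n$. The same example shows that the exponent $1/3$ in \eqref{eq:ae} cannot be lowered.

\subsection{Stationary points}

The surrogate is nonconvex in the parameters of a frontier $G_\theta$, so gradient methods can only be expected to find approximate stationary points. Let $\partial$ denote the subdifferential of \citet{clarke1983}, and let $\partial_\delta f(\theta)$ be the convex hull of $\bigcup_{\|\theta'-\theta\|\le\delta}\partial f(\theta')$. Stochastic first-order methods for Lipschitz objectives find points where $\partial_\delta f$ has a small element \citep{zhang2020}. Such points also have the right limits (proof in Appendix~\ref{app:stationary}).

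\begin{proposition}[Convergence of stationary points]\label{prop:stationary}
Let $\Theta\subseteq\rb^k$ be open, and write $f_\beta(\theta)=v_{G_\theta}(\beta)$. Suppose that $f_\beta$ is finite and Lipschitz on each compact subset of $\Theta$, uniformly for $\beta$ in compact subsets of $(0,1)$. Then almost every $\tau$ has the following property. For any margins $\phi(n),\psi(n)\to0$, with surrogates $J_n(\theta)=J_\tau(G_\theta)$,
\[
\theta_n\to\theta\in\Theta,\quad\delta_n\to0,\quad\operatorname{dist}\big(0,\partial_{\delta_n}J_n(\theta_n)\big)\to0
\qquad\Longrightarrow\qquad0\in\partial f_\tau(\theta).
\]
The implication can fail at an individual level, even under the conditions of \citet{braun2026}.
\end{proposition}

The hypothesis does not require a density, because perturbing a score by at most $\eta$ on the support of the data moves all its quantiles by at most $\eta$.

\section{Well-specified frontier functions}
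\label{sec:well}

We now consider the setting for which SLS regression was designed, in which $\cG$ can represent the highest density region at the target level. It need not do so at any other level.

\begin{assumption}[Well-specified class]\label{ass:well}
The response has a conditional density $p(y\mid x)$, and $G(X,Y)$ has no conditional atoms for any $G\in\cG$. There are $G^*\in\cG$ and a measurable function $t_\tau>0$ such that, almost surely, $\cC_\tau^{G^*}(X)$ equals $\cA(X)=\{y:p(y\mid X)\ge t_\tau(X)\}$ up to a null set.
\end{assumption}

Because the regions of a frontier are nested, a point wrongly included at level $\tau$ is penalized at all higher levels, and a point wrongly omitted is penalized at all lower levels. A two-sided window detects both errors. This gives the following inequality (proofs for this section are in Appendix~\ref{app:well}).

\begin{theorem}[Linear calibration]\label{thm:well}
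Under Assumption~\ref{ass:well}, $\Lambda=\E[1/t_\tau(X)]$ is finite, and every $G\in\cG$ satisfies
\begin{equation}\label{eq:linear}
v_G(\tau)-V(\tau)\le\frac h{\min(\phi,\psi)}\Big[J_\tau(G)-V(\tau)-\Lambda\,\frac{\psi-\phi}2\Big].
\end{equation}
In particular, if $\phi=\psi$, every $\eps$-minimizer has excess volume at most $2[J_\tau(G^*)-v_{G^*}(\tau)+\eps]$.
\end{theorem}

Only the bias of the surrogate at $G^*$ enters this bound. We evaluate it for the flow-based Mahalanobis frontier of \citet{braun2026} on $\mathcal Y=\rb^d$,
\begin{equation}\label{eq:flow}
G^*(x,y)=\|Z(x,y)\|_2^2,\qquad Z(x,y)=L(x)\big(T(y;x)-\mu(x)\big),
\end{equation}
where $T(\cdot;x)$ is a volume-preserving diffeomorphism and $L(x)$ is a triangular matrix with positive diagonal. We normalize $\det L(x)=1$, which does not change the regions.

\begin{proposition}[Quadratic rate]\label{prop:flow}
Let Assumption~\ref{ass:well} hold with $G^*$ as in \eqref{eq:flow} and $t_\tau\ge t_0>0$. Suppose that the conditional density of $Z(X,Y)$ is almost surely $\alpha$-H\"older with constant $H$, where $0<\alpha\le1$. There are $C,h_0>0$, depending only on $(d,\alpha,H,t_0,\tau)$, such that for $h\le h_0$ every $\eps$-minimizer satisfies
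\[
v_G(\tau)-V(\tau)\le\frac h{\min(\phi,\psi)}\big(Ch^{1+\alpha}+\eps\big).
\]
For $\alpha=1$ and $\phi=\psi$, this gives $R=O(h^2)$ uniformly over such classes $\cG$, and the order of this uniform bound is optimal.
\end{proposition}

\begin{remark}[Discontinuous densities]
Some smoothness is needed. Let $Y$ be standard exponential and $G_\mu(y)=|y-\mu|$, and put $z_\beta=-\log(1-\beta)$. Solving for the radius gives
$v_{G_\mu}(\beta)=2\max\{z_\beta-\mu,\operatorname{arsinh}(\beta e^\mu/2)\}$.
This is convex in $\mu$, with minimum at $z_\beta/2$ and one-sided slopes $-2$ and $2\beta/(2-\beta)$ there. For $\phi=\psi$, the surrogate is therefore minimized at $\mu=z_\gamma/2$, where $\gamma$ lies in the window and satisfies the first-order condition
$\tau+h/2-\gamma=(\gamma-\tau+h/2)(\frac{\tau}{2-\tau}+o(1))$.
Hence $\mu-z_\tau/2\sim h/4$, and $R\sim\tau h/(4-2\tau)$ at every level.
\end{remark}

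\section{Conclusion}

The shrinking window is a valid surrogate for arbitrary distributions and frontier classes, outside a negligible set of levels and provided that its right margin does not decay too quickly. Symmetric windows are a natural default: they give the order $h$ at almost every level in general, and the order $h^2$ in smooth well-specified problems. Like the result that they strengthen, these guarantees concern the population objective. Errors due to sampling, learned quantiles and inexact optimization enter through $\eps$, which we have not bounded for the alternating training scheme.

\begin{thebibliography}{99}\small
\bibitem[Alipour-Vaezi et al.(2026)]{alipour2026} M.~Alipour-Vaezi, H.~Zhong and S.~Khodadadian (2026). Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227.
\bibitem[Argue et al.(2021)]{argue2021} C.~J. Argue, A.~Gupta and M.~Molinaro (2021). Lipschitz selectors may not yield competitive algorithms for convex body chasing. arXiv:2104.07487.
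\bibitem[Bach(2025)]{bach2025} F.~Bach (2025). A convex loss function for set prediction with optimal trade-offs between size and conditional coverage. arXiv preprint.
\bibitem[Braun et al.(2026)]{braun2026} S.~Braun, M.~I. Jordan and F.~Bach (2026). Super-level-set regression: Conditional quantiles via volume minimization. arXiv:2605.06210.
\bibitem[Clarke(1983)]{clarke1983} F.~H. Clarke (1983). \emph{Optimization and Nonsmooth Analysis}. Wiley.
\bibitem[Cl\'emen\c{c}on and Thomas(2018)]{clemencon2018} S.~Cl\'emen\c{c}on and A.~Thomas (2018). Mass volume curves and anomaly ranking. \emph{Electronic Journal of Statistics} 12.
\bibitem[Cont et al.(2010)]{cont2010} R.~Cont, R.~Deguest and G.~Scandolo (2010). Robustness and sensitivity analysis of risk measurement procedures. \emph{Quantitative Finance} 10.
\bibitem[Cui et al.(2022)]{cui2022} Y.~Cui, J.~Liu and J.-S. Pang (2022). Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175.
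\bibitem[Dudley(1974)]{dudley1974} R.~M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory} 10.
\bibitem[Einmahl and Mason(1992)]{einmahl1992} J.~H.~J. Einmahl and D.~M. Mason (1992). Generalized quantile processes. \emph{Annals of Statistics} 20.
\bibitem[Li and Cui(2023)]{li2023} H.~Li and Y.~Cui (2023). Variational theory and algorithms for a class of asymptotically approachable nonconvex problems. arXiv:2307.00780.
\bibitem[Milgrom and Segal(2002)]{milgrom2002} P.~Milgrom and I.~Segal (2002). Envelope theorems for arbitrary choice sets. \emph{Econometrica} 70.
\bibitem[Ohn(2026)]{ohn2026} I.~Ohn (2026). Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909.
\bibitem[Polonik(1995)]{polonik1995} W.~Polonik (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. \emph{Annals of Statistics} 23.
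\bibitem[Struwe(1988)]{struwe1988} M.~Struwe (1988). The existence of surfaces of constant mean curvature with free boundaries. \emph{Acta Mathematica} 160.
\bibitem[Zhang et al.(2020)]{zhang2020} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra and A.~Jadbabaie (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{International Conference on Machine Learning}.
\end{thebibliography}

\appendix
\section{Proofs}

Most of our counterexamples are specified through their profiles, by means of the following lemma.

\begin{lemma}[Realizing profiles]\label{lem:realize}
Let $X$ be constant, $\mathcal Y=\rb$, and $Y$ uniform on $(0,1)$. For every nondecreasing right-continuous $u:(0,1)\to[0,\infty)$, there is a frontier $G$ with $G(X,Y)$ uniform and $v_G(\beta)=\beta+u(\beta)$.
\end{lemma}

\begin{proof}
Set $G(y)=y$ for $y\ge0$, and $G(y)=\inf(\{\beta:u(\beta)\ge-y\}\cup\{1\})$ for $y<0$. Then $q_\beta^G=\beta$, and right-continuity gives $\cC_\beta^G=[-u(\beta),\beta]$.
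\end{proof}

The term $\beta$ is common to all profiles, so it affects neither the minimizers nor the excess volume.

\subsection{Proof of Theorem~\ref{thm:main}(i)--(iii)}
\label{app:main}

By monotonicity of the profiles, $W$ is nondecreasing and
\begin{equation}\label{eq:sandwich}
V(\tau-\phi)\le W(\tau)\le V(\tau+\psi).
\end{equation}

\paragraph{Part (i).}
Write $v=v_G$. Since $J_\tau(G)<\infty$, the function $v$ is finite below $\tau+\psi$. Monotonicity gives
\begin{equation}\label{eq:twopoint}
hJ_\tau(G)\ge\phi\,v(\tau-\phi)+\psi\,v(\tau).
\end{equation}
With \eqref{eq:sandwich} and $v\ge V$, this implies $\psi[v(\tau)-V(\tau-\phi)]\le h[V(\tau+\psi)-V(\tau-\phi)+\eps]$, and \eqref{eq:first} follows. Next, slide the window to the left by $\psi$:
\[
h\big[J_\tau(G)-J_{\tau-\psi}(G)\big]=\int_\tau^{\tau+\psi}v-\int_{\tau-h}^{\tau-\phi}v\ \ge\ \psi\big[v(\tau)-v(\tau-\phi)\big].
\]
Combining this with \eqref{eq:twopoint}, we obtain
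\[
v(\tau)\le J_\tau(G)+\frac\phi h\big[v(\tau)-v(\tau-\phi)\big]\le J_\tau(G)+\frac\phi\psi\big[J_\tau(G)-J_{\tau-\psi}(G)\big].
\]
Now \eqref{eq:second} follows from $J_\tau(G)\le W(\tau)+\eps$, $J_{\tau-\psi}(G)\ge W(\tau-\psi)$ and \eqref{eq:sandwich}.

\paragraph{Part (ii).}
The right-hand side of \eqref{eq:second} with $\eps=0$ is a measurable majorant of $R$. For nondecreasing $f$,
\[
\int_{\tau_0}^{\tau_1}[f(\tau)-f(\tau-\psi)]\,d\tau=\int_{\tau_1-\psi}^{\tau_1}f-\int_{\tau_0-\psi}^{\tau_0}f\le\psi\,[f(\tau_1)-f(\tau_0-\psi)].
\]
Apply this to $f=V(\cdot+\psi)$ and to $f=W$. In both cases the last bracket is at most $V(\tau_1+\psi)-V(\tau_0-h)$, by \eqref{eq:sandwich}. The two contributions carry the factors $\psi$ and $\phi$, which proves \eqref{eq:average}.

For sharpness, fix $M>0$ and apply Lemma~\ref{lem:realize} to the staircases
\[
u_c(\beta)=M\min\{z\in c+h\mathbb Z:z>\beta\},\qquad c\in\rb.
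\]
Each function $u_c(\beta)-M\beta$ is $h$-periodic with mean $Mh/2$, so every frontier is an exact minimizer at every level. We have $V(\beta)=(M+1)\beta$ and $R(\tau;\phi,\psi)=Mh$, the latter attained at $c=\tau$. The ratio of the two sides of \eqref{eq:average} is
\[
\frac{M(\tau_1-\tau_0)}{(M+1)(\tau_1-\tau_0+h+\psi)},
\]
which tends to one as $M\to\infty$ and $h\to0$.

\paragraph{Part (iii).}
Pass to the subsequence and put $\beta_n=\tau-\phi(n)$. Then $v_{G_n}(\beta_n)\le V(\tau+\psi(n))+\eps_n$, and the right-hand side tends to $V(\tau)$. Fix $x$ and $g<q_\tau^G(x)$. By the reverse Fatou lemma,
\[
\limsup_n\P(G_n(X,Y)\le g\mid X=x)\le\P(G(X,Y)\le g\mid X=x)<\tau,
\]
so $q_{\beta_n}^{G_n}(x)>g$ for large $n$. Thus every $y$ with $G(x,y)<q_\tau^G(x)$ eventually lies in $\cC_{\beta_n}^{G_n}(x)$. These $y$ fill $\cC_\tau^G(x)$ up to a null set, and Fatou's lemma gives $v_G(\tau)\le\liminf_nv_{G_n}(\beta_n)\le V(\tau)$. \qed

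\subsection{A maximal inequality and the proof of Theorem~\ref{thm:main}(iv)}
\label{app:maximal}

\begin{lemma}[Chains of concave functions]\label{lem:chain}
Let $f_0,\dots,f_m$ be concave $1$-Lipschitz functions on $\rb$ with $f_0\le f_1\le\dots\le f_m\le f_0+1$. Put $\delta_i=\max_{[0,1]}(f_i-f_{i-1})$. Then $\sum_i\delta_i^{3/2}\le3$.
\end{lemma}

\begin{proof}
Consider the Moreau envelopes $\tilde f_i(z)=\sup_s\{f_i(s)-(s-z)^2/2\}$. Each $\tilde f_i$ is concave, as a partial supremum of a jointly concave function. Also, $\tilde f_i(z)+z^2/2$ is convex, as a supremum of affine functions. Hence $D_i=\tilde f_i-\tilde f_{i-1}$ is nonnegative, $\sum_iD_i\le1$, and $D_i(z)+z^2/2$ is convex.

Let $s\in[0,1]$ attain $\delta_i$, let $p\in[-1,1]$ be a supergradient of $f_{i-1}$ at $s$, and put $z=s-p\in[-1,2]$. The supremum defining $\tilde f_{i-1}(z)$ is attained at $s$, so $D_i(z)\ge\delta_i$. By convexity,
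\[
D_i(z+r)+D_i(z-r)\ge2\delta_i-r^2.
\]
Integrating over $0\le r\le\sqrt{\delta_i}\le1$ gives $\int_{-2}^3D_i\ge\frac53\delta_i^{3/2}$. These integrals sum to at most $5$.
\end{proof}

\begin{lemma}[Maximal inequality]\label{lem:maximal}
Let $I=[c,c+\lambda]\subset(0,1)$, and let $\omega,\eta,\Delta>0$ with $V(c+\lambda)-V(c)\le\omega$. Let $E$ be the set of $\tau$ for which $R(\tau;\phi,\psi)>\Delta$ for some window $[\tau-\phi,\tau+\psi]\subseteq I$ with $\psi\ge\eta$. Then its outer measure satisfies
\[
|E|\le15\,\eta^{-1/2}(\lambda\omega/\Delta)^{3/2}.
\]
\end{lemma}

\begin{proof}
For $s\le t$ in $I$, define
\[
F_t(s)=\inf_{G\in\cG}\int_s^t\big(v_G(\beta)-V(c)\big)\,d\beta.
\]
The integrands are nonnegative and nondecreasing. Frontiers with $\int_c^tv_G=\infty$ have an infinite integral for every $s<t$, and can be discarded. So $F_t$ is an infimum of concave nonincreasing functions on $[c,t]$, and $0\le F_t(s)\le(t-s)(V(t)-V(c))\le\omega(t-s)$. Its slopes therefore lie in $[-\omega,0]$.

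Extend $F_t$ by $F_t(c)$ for $s<c$, and by $-\omega(s-t)$ for $s>t$. The extended functions are concave and $\omega$-Lipschitz on $\rb$. They are nondecreasing in $t$, and $F_{c+\lambda}\le F_c+\omega\lambda$.

Let $\tau\in E$, with window $[s,t]$. For each $\eps>0$, some $\eps$-minimizer $G$ has $v_G(\tau)>V(c)+\Delta$. Splitting its integral at $\tau$ gives $F_t(s)+h\eps\ge F_\tau(s)+\Delta(t-\tau)$. Letting $\eps\to0$,
\begin{equation}\label{eq:increment}
\max_I(F_t-F_\tau)\ge\Delta(t-\tau).
\end{equation}
The intervals $[\tau,t]$ cover $E$ and have length at least $\eta$. By the Vitali covering lemma, there are finitely many disjoint ones, $[\tau_i,t_i]$ in increasing order, with $|E|\le5\sum_i(t_i-\tau_i)$. Apply Lemma~\ref{lem:chain} to the chain $F_{\tau_1}\le F_{t_1}\le F_{\tau_2}\le\cdots$, rescaled as $z\mapsto F(c+\lambda z)/(\lambda\omega)$. By \eqref{eq:increment},
\[
\sum_i(t_i-\tau_i)\le\eta^{-1/2}\sum_i(t_i-\tau_i)^{3/2}\le3\eta^{-1/2}(\lambda\omega/\Delta)^{3/2}.\qedhere
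\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Fix an integer $K\ge1$. For each $k\ge1$, keep those intervals $[m2^{-k},(m+2)2^{-k}]\subset(0,1)$, $m\in\mathbb N$, across which $V$ increases by at most $K2^{1-k}$. There are at most $2^k$ of them. For $j>k$, let $E_{jk}$ be the union over the kept intervals of the sets in Lemma~\ref{lem:maximal}, with
\[
\lambda=2^{1-k},\qquad\omega=K\lambda,\qquad\eta=2^{-j},\qquad\Delta=\Delta_{jk}=2^{(j-4k)/3}j^2.
\]
The lemma gives $|E_{jk}|\le120K^{3/2}j^{-3}$, which is summable over the pairs $k<j$. By the Borel--Cantelli lemma, almost every $\tau$ lies, for each $K$, in only finitely many $E_{jk}$.

Take such a $\tau$ at which $V$ is differentiable, and choose $K>V'(\tau)$. Given a window, define $k$ and $j$ by $2^{-k-1}<h\le2^{-k}$ and $2^{-j}\le\psi<2^{1-j}$. Since $\psi<h$, we have $j>k$. For small $h$, the window lies in one of the intervals of length $2^{1-k}$, that interval is kept, and $\tau\notin E_{jk}$. Therefore
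\[
R(\tau;\phi,\psi)\le\Delta_{jk}\le(2h)^{4/3}(2/\psi)^{1/3}\big(2\log_2(1/\psi)\big)^2,
\]
and $2^{11/3}<13$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schedules}}
\label{app:schedules}

\paragraph{Sufficiency.}
Write $h_n=\phi(n)+\psi(n)$. If $b\le a$, then $h_n/\psi(n)\le2$, and \eqref{eq:first} gives (i). If $b<2a$, then $h_n^2/\psi(n)\to0$, and \eqref{eq:first} gives (ii). If $b<4a$, then \eqref{eq:ae} gives (iii). If $b\ge4a$ and $a>1$, then $\sum_nh_n<\infty$. On each compact interval of levels, the majorants of $R_n$ used for \eqref{eq:average} then have summable integrals, so they tend to zero almost everywhere.

\paragraph{Necessity in (i) and (ii).}
Let $b>a$, $\tau=1/2$ and $\omega_n=4\psi(n)/\phi(n)=4\phi(n)^{b/a-1}$. Put $\sigma=8$ if $b=2a$, and $\sigma=0$ otherwise. Apply Lemma~\ref{lem:realize} to $u_0(\beta)=1+\sigma(\beta-\tau)_+$ and, for all $n$ with $\omega_n\le1$, to
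\[
u_n(\beta)=1-\omega_n\mathbf 1\{\beta<\tau-\phi(n)/2\}+\mathbf 1\{\beta\ge\tau\}.
\]
Over the $n$th window, $\int(u_n-1)=-\psi(n)<0\le\int(u_0-1)$, so $u_0$ is strictly suboptimal for the surrogate. All other frontiers have excess volume one. Hence $R_n(\tau)=1$ for large $n$. As $r\downarrow0$,
\[
\inf_nu_n(\tau-r)=1-(4+o(1))(2r)^{b/a-1},\qquad\inf_nu_n(\tau+r)=1+\sigma r,
\]
and $\inf_nu_n(\tau)=1$. Thus $V$ is continuous at $\tau$, and differentiable there if $b\ge2a$.

\paragraph{Necessity in (iii), and the last claim.}
Let $a\le1$ and $b\ge4a$, and put $\Delta=1/600$. We build profiles that each jump once. For every $\tau$, infinitely many windows will prefer a profile that has already jumped at $\tau$.

\emph{Step 1: the margins.} We use the scales $\ell=1/(6N)$, where $N=100^k$ and $k\ge k_0$ for a large $k_0$. We have $\phi(n)-\phi(n+1)\le an^{-a-1}\le\phi(n)^2$ and $\phi(n+1)/\phi(n)\to1$. So every interval $[x,x+5\ell^2]$ with $x\in[\ell,2\ell]$ contains a term of $(\phi(n))$. For $i=0,\dots,N-1$, choose such a term $w_i$ for $x=\ell+6i\ell^2$. Then
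\[
\ell\le w_i\le2\ell,\qquad|w_i-w_{i'}|\ge\ell^2\quad(i\ne i'),
\]
and the right margin paired with $w_i$ is at most $w_i^4\le16\ell^4$.

\emph{Step 2: the profiles.} On $[0,2\ell]$, define
\[
P_i(w)=\frac{w^2}4+\frac{w(w-w_i)^2}{32\ell},\qquad g_i=P_i',
\]
and extend $g_i$ continuously to $[2\ell,\infty)$ with slope one. We have $g_i(0)=w_i^2/(32\ell)\in[\ell/32,\ell/8]$, and $P_i''(w)=\frac12+\frac{6w-4w_i}{32\ell}\in[\frac14,\frac34]$. Hence the slopes of $g_i$ lie in $[\frac14,1]$, and
\begin{equation}\label{eq:gbounds}
\max(\ell/32,\,w-2\ell)\le g_i(w)\le w+\ell/8.
\end{equation}
For $j\in\mathbb Z$, set
\[
e_{\ell,j}(\beta)=\begin{cases}g_{j\bmod N}(j\ell^4-\beta),&\beta<j\ell^4,\\ \Delta,&\beta\ge j\ell^4.\end{cases}
\]
Since $\ell/8\le\Delta$, the functions $u(\beta)=\beta+e_{\ell,j}(\beta)$ satisfy the hypotheses of Lemma~\ref{lem:realize}. Let $\cG$ consist of the resulting frontiers, over all scales and all $j$. At any $\beta$, the first grid point to its right gives $e_{\ell,j}(\beta)\le\ell^4+\ell/8$. So the infimum of the $e_{\ell,j}(\beta)$ is zero, and $V(\beta)=2\beta$.

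\emph{Step 3: the minimizers.} Fix $\tau\in(0,1)$ and a sufficiently small scale $\ell$. Let $j=\lfloor\tau/\ell^4\rfloor$ and $i=j\bmod N$, and consider the step $n$ with $\phi(n)=w_i$. Call the integral of $e_{\ell',j'}$ over this window its \emph{cost}. Minimizing the surrogate amounts to minimizing the cost. The cost of $e_{\ell,j}$ is at most
\begin{equation}\label{eq:cost}
P_i(w_i)+17\ell^4\Delta=w_i^2/4+17\ell^4/600.
\end{equation}
Now take any $e_{\ell',j'}$ that has not jumped at $\tau$, that is, with $r=j'\ell'^4-\tau>0$. If $g$ is its function from Step~2, its cost is at least $\int_0^{w_i}g(w+r)\,dw$. There are four cases.
\begin{itemize}[itemsep=0mm,leftmargin=5mm]
\item If $\ell'=\ell$ and $i'=j'\bmod N$ differs from $i$, the cost is at least $P_{i'}(w_i)\ge w_i^2/4+\ell^4/32$.
\item If $\ell'=\ell$ and $i'=i$, then $j'\ge j+N$, so $r\ge(N-1)\ell^4\ge\ell^3/8$. The cost is at least $P_i(w_i)+rw_i/4\ge w_i^2/4+\ell^4/32$.
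\item If $\ell'\ge100\ell$, then by \eqref{eq:gbounds} the cost is at least $100\ell w_i/32\ge w_i^2$.
\item If $\ell'\le\ell/100$, then by \eqref{eq:gbounds} the cost is at least $w_i^2/2-\ell w_i/50\ge0.48\,w_i^2$.
\end{itemize}
In every case the cost is at least $w_i^2/4+\ell^4/32$, which strictly exceeds \eqref{eq:cost}. So, for small $\eps$, every $\eps$-minimizer has already jumped at $\tau$, and has excess volume $\Delta$. Thus $R_n(\tau)=\Delta$. As $\ell\to0$, this occurs for infinitely many $n$. \qed

\subsection{Proof of Proposition~\ref{prop:stationary}}
\label{app:stationary}

Let $B$ be an open ball with rational center and radius whose closure lies in $\Theta$, and let $u\in\mathbb Q^k$. Define
\[
D_{B,u}(\beta)=\sup\Big\{\frac{f_\beta(\vartheta+ru)-f_\beta(\vartheta)}r:\ r>0,\ \vartheta\in B,\ \vartheta+ru\in B\Big\}.
\]
By continuity, the supremum may be taken over rational $(\vartheta,r)$. So $D_{B,u}$ is measurable, and it is locally bounded by hypothesis. Almost every $\tau$ is a Lebesgue point of all these countably many functions. Fix such a $\tau$.

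Recall that the support function of $\partial f(\theta)$ is the Clarke derivative
$f^\circ(\theta;u)=\limsup_{\vartheta\to\theta,\,r\downarrow0}[f(\vartheta+ru)-f(\vartheta)]/r$.
Suppose that $0\notin\partial f_\tau(\theta)$. Separating zero from this compact convex set gives a rational $u$ with $f_\tau^\circ(\theta;u)<0$. Hence $D_{B,u}(\tau)=-2c<0$ for some rational ball $B\ni\theta$.

The difference quotients of $J_n$ along $u$ within $B$ are at most the average of $D_{B,u}$ over the $n$th window. This average tends to $-2c$, because the window is an interval that contains the Lebesgue point $\tau$. For large $n$, we therefore have $\langle\xi,u\rangle\le-c$ for all $\vartheta\in B$ and $\xi\in\partial J_n(\vartheta)$. The same inequality then holds for all $\xi\in\partial_{\delta_n}J_n(\theta_n)$, which contradicts $\operatorname{dist}(0,\partial_{\delta_n}J_n(\theta_n))\to0$.

For the last claim, fix $\tau$ and apply Lemma~\ref{lem:realize} to
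\[
u_\theta(\beta)=3+2\beta+\theta-2\operatorname{sign}(\theta)\min(|\theta|,|\beta-\tau|),\qquad\theta\in[-1,1].
\]
The parameter set is compact, the scores are uniform, and the volumes are jointly Lipschitz, so the conditions of \citet{braun2026} hold. For symmetric windows, $J_n'(\theta)=1-2(1-2|\theta|/h_n)_+$. Thus $\theta_n=h_n/4$ is a strict local minimizer of $J_n$, and it tends to zero. However, $f_\tau'\equiv1$. \qed

\subsection{Proofs for well-specified classes}
\label{app:well}

\begin{proof}[Proof of Theorem~\ref{thm:well}]
Fix $x$ and omit it from the notation. Since there are no atoms, $\cC_\beta^G$ has probability $\beta$ and $\cA$ has probability $\tau$. Also $\Vol(\cA)\le1/t_\tau<\infty$. Integrating $1-p/t_\tau$ over each of the two sets and subtracting gives the excess-mass identity
\[
\Vol(\cC_\beta^G)=\Vol(\cA)+\frac{\beta-\tau}{t_\tau}+\int_{\cC_\beta^G\setminus\cA}\Big(1-\frac p{t_\tau}\Big)+\int_{\cA\setminus\cC_\beta^G}\Big(\frac p{t_\tau}-1\Big).
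\]
Both integrands are nonnegative. Taking $\beta=\tau$ shows that $V(\tau)=\E[\Vol(\cA(X))]=v_{G^*}(\tau)$. Taking $\beta>\tau$ and a frontier with $v_G(\beta)<\infty$ shows that $\Lambda<\infty$.

Let $e^+(\beta)$ and $e^-(\beta)$ be the expectations of the first and second integrals, so that
\[
v_G(\beta)-V(\tau)-\Lambda(\beta-\tau)=e^+(\beta)+e^-(\beta).
\]
The regions increase with $\beta$. Hence $e^+$ is nondecreasing and $e^-$ is nonincreasing. Integrating over the window,
\[
h\Big[J_\tau(G)-V(\tau)-\Lambda\frac{\psi-\phi}2\Big]\ge\psi\,e^+(\tau)+\phi\,e^-(\tau)\ge\min(\phi,\psi)\,[v_G(\tau)-V(\tau)].
\]
This is \eqref{eq:linear}. The last claim follows from $J_\tau(G)\le J_\tau(G^*)+\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
All constants depend only on $(d,\alpha,H,t_0,\tau)$. Fix $x$, and let $\tilde p$ be the conditional density of $Z(x,Y)$. As a H\"older probability density, it is bounded by a constant $M$. Let $f(s)$ be its average over the centered sphere that encloses volume $s$. The map $Z(x,\cdot)$ preserves volume, so $s_\beta=\Vol(\cC_\beta^{G^*}(x))$ satisfies $\int_0^{s_\beta}f=\beta$. In particular, $s_\tau\ge\tau/M$.

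The centered ball of volume $s_\tau$ equals $\{\tilde p\ge t_\tau\}$ up to a null set. By continuity, $\tilde p=t_\tau$ on its boundary. Since $|s^{1/d}-s_\tau^{1/d}|\le s_\tau^{1/d-1}|s-s_\tau|$, we deduce that
\[
|f(s)-t_\tau|\le C_1|s-s_\tau|^\alpha.
\]
Thus $f\ge t_0/2$ on a neighborhood of $s_\tau$ of constant size, and $|s_\beta-s_\tau|\le2|\beta-\tau|/t_0$ whenever $|\beta-\tau|\le h_0$. From $\beta-\tau=\int_{s_\tau}^{s_\beta}f$, we then obtain
\[
\big|s_\beta-s_\tau-(\beta-\tau)/t_\tau\big|\le C|\beta-\tau|^{1+\alpha}.
\]
Averaging over $X$ and over the window gives $J_\tau(G^*)\le V(\tau)+\Lambda(\psi-\phi)/2+Ch^{1+\alpha}$. The bound now follows from \eqref{eq:linear} and $J_\tau(G)\le J_\tau(G^*)+\eps$.

For optimality, take $X$ constant and $\tau=3/4$. Let $p(y)=(1-2y/3)_+$ for $y\ge0$, and $p(y)=(1+2y)_+$ for $y<0$. An interval with length $s$ and center $\mu$ that contains zero and lies in the support has probability
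\[
s-s^2/4-\tfrac43(\mu-s/4)^2.
\]
The highest density regions therefore have length $s_0(\beta)=2-2\sqrt{1-\beta}$, and $G^*(y)=(y-1/4)^2$ represents the one at level $\tau$. For $s$ near $1$, the region of $G^*$ with length $s$ has probability $s-s^2/4-(s-1)^2/12$. Inverting this relation gives
\[
v_{G^*}(\beta)=s_0(\beta)+\tfrac23(\beta-\tau)^2+O(|\beta-\tau|^3).
\]
The average of $v_{G^*}-s_0$ over a symmetric window is thus $h^2/18+O(h^3)$.

Let $G'=-p$, except that $G'=-2$ on an interval of length $h^2/20$ outside the support. Then $G'(Y)$ has no atoms, and $v_{G'}=s_0+h^2/20$. For small $h$, the unique minimizer of the surrogate over $\{G^*,G'\}$ is $G'$, whose excess volume is $h^2/20$.
\end{proof}

\end{document}
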